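# The Lyapunov exponent of random 2×2 matrices close to the identity, without the invariant measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comtet, Luck, Texier and Tourigny expressed the complex Lyapunov exponent of a product of random matrices in $\mathrm{SL}(2,\mathbb R)$, in the continuum regime, through Gauss's hypergeometric function. Their formula applies when a certain quartic polynomial has four distinct zeros. We give a short proof of it by exhibiting a superposition of logarithms of linear forms whose mean growth rate is the same at every point of the plane. The invariant measure plays no part. Under a Lindeberg condition, the argument also shows that the rescaled exponent of the discrete product converges to the value given by the formula. The Airy, Bessel and Whittaker formulae, which correspond to multiple zeros, follow in the same way.

## 1 Introduction

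The growth rate of a product of random $2\times2$ matrices gives the inverse localisation length of a disordered wire and the free energy of a random spin chain. It is seldom known in closed form. Several of the solved cases are driven by white noise: they lead to Airy functions [1], Bessel functions [2], Whittaker functions [3] and elliptic integrals [4,5]. See also [6] for explicit results on planar linear stochastic equations.

Comtet, Luck, Texier and Tourigny [7] solved the general nine-parameter model of matrices close to the identity. They derive a Fokker–Planck equation for the invariant density, determine the tails of that density, and reduce Furstenberg's formula to principal value integrals. From these they obtain a differential equation for the Hilbert transform of the density, and the exponent is fixed by the requirement that the solution be analytic. Later work [8,9,10] has pursued the fluctuations of such products by means of transfer operators.

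The aim of this paper is a shorter proof of the result of [7]. We look for a function which grows like the logarithm of the norm and has constant drift; that constant must be the exponent. The principle is the adjoint method of Arnold, Papanicolaou and Wihstutz [11], which is usually applied with asymptotic or numerical approximations to such a function [12]. Here the function can be written down exactly. All the steps involving the invariant density are then replaced by differentiating the logarithm of a linear form twice.

The passage from the discrete product to its continuum limit, which is formal in [7], comes out of the same argument. Rigorous results on this passage were obtained earlier, under non-degeneracy hypotheses, by Schulz-Baldes [13] and by Sadel and Schulz-Baldes [14].

### 1.1 Contents of the paper

1. The rest of this introduction defines the model, states the hypergeometric formula (Theorem 1) and the key formula (1.10), and works out an example.
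2. Sec. 2 proves the key formula.
3. Sec. 3 applies it to potential disorder, and Sec. 4 to the general case.
4. Sec. 5 checks that the list of cases is complete.

**The proof of Theorem 1 consists of Sec. 2, 4.1 and 4.2**, together with the two observations that follow (1.10). The other calculations serve only to recover the particular cases.

### 1.2 The complex characteristic exponent

Let $\Pi_n=M_n\cdots M_1$, where the factors are independent copies of

$$
M(\tau)=\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}
\begin{pmatrix}e^{w}&0\\0&e^{-w}\end{pmatrix}
\begin{pmatrix}1&u\\0&1\end{pmatrix}
$$

and the vector $\tau=(\alpha,w,u)$ of Iwasawa parameters is random and integrable. For a non-zero $v\in\mathbb R^2$, write $v_1+iv_2=re^{i\theta}$ and $z=v_1/v_2$. The angle $\theta$ is always followed continuously, each step being taken along the path $M(s\tau)v$, $0\le s\le1$. Let $\Theta_n(v)$ be the angle gained in $n$ steps. The characteristic exponent is

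$$
\gamma+i\pi j:=\lim_{n\to\infty}\frac1n\,\mathbb E\big[\ln|\Pi_n|+i\,\Theta_n(v)\big].\tag{1.1}
$$

The real part converges by subadditivity. Since independent vectors never become parallel, $\Theta_n(v)$ varies by less than $\pi$ with $v$. Hence $\mathbb E\,\Theta_n$ is additive in $n$ up to a bounded error, and the imaginary part converges to a limit independent of $v$. As in [7], $\gamma$ is the Lyapunov exponent and $-j$ is the mean current of the Riccati variable $z=\cot\theta$.

### 1.3 The continuum regime

Fix a vector $\bar\tau=(\bar\alpha,\bar w,\bar u)$ and a covariance matrix $(D_{ij})$, where $i,j\in\{\alpha,w,u\}$. Let the law of $\tau$ depend on $\varepsilon\to0^+$ in such a way that

$$
\mathbb E\,\tau_i=\varepsilon\bar\tau_i+o(\varepsilon),\qquad
\mathbb E\,\tau_i\tau_j=\varepsilon D_{ij}+o(\varepsilon),\qquad
\mathbb E\min(|\tau|^2,|\tau|^3)=o(\varepsilon).\tag{1.2}
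$$

The last condition is Lindeberg's; it says that terms beyond the second order are negligible. We denote the exponent (1.1) of this product by $\Omega_\varepsilon$.

The terms of first and second order define the operator

$$
\begin{aligned}
\mathscr L\Phi(v)&:=\Big(\sum_i\bar\tau_i\,\partial_{\tau_i}+\frac12\sum_{i,j}D_{ij}\,\partial_{\tau_i}\partial_{\tau_j}\Big)\Phi\big(M(\tau)v\big)\Big|_{\tau=0}\\
&=\Phi'(v)[Bv]+\tfrac12\,\mathbb E\,\Phi''(v)[Xv,Xv].
\end{aligned}\tag{1.3}
$$

Here, by expanding $M(\tau)$ to second order,

$$
X=\begin{pmatrix}\eta_w&\eta_u-\eta_\alpha\\ \eta_\alpha&-\eta_w\end{pmatrix},\qquad
B=\begin{pmatrix}\bar w&\bar u-\bar\alpha+D_{\alpha w}+D_{wu}\\ \bar\alpha+D_{\alpha w}&D_{\alpha u}-\bar w\end{pmatrix}+\frac{D_{ww}-D_{\alpha\alpha}}2\,I,\tag{1.4}
$$

where $\eta$ is a centred Gaussian vector with covariance $(D_{ij})$.

The *continuum model* is the diffusion generated by $\mathscr L$. It is given by the Itô equation $d\Pi=(B\,ds+dX_s)\,\Pi$ with $\Pi_0=I$, where $X_s$ is a matrix Brownian motion and $X_1$ has the law of $X$. We denote its exponent (1.1) by $\Omega$.

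### 1.4 The hypergeometric formula

Introduce the real polynomials

$$
\begin{aligned}
Q(y)&=\mathbb E\big(\eta_\alpha(1+y^2)-2\eta_wy-\eta_u\big)^2,\\
q(y)&=(\bar\alpha+D_{\alpha w})y^2+(D_{\alpha u}-2\bar w)y+\bar\alpha-\bar u-D_{\alpha w}-D_{wu},\\
R(y)&=2q(y)+\tfrac12Q'(y),\\
S(y)&=2(\bar\alpha y-\bar w)+D_{\alpha\alpha}(1+y^2).
\end{aligned}\tag{1.5}
$$

The polynomials $Q$, $R$ and $S$ are those of [7]. On functions of $z$, the operator $\mathscr L$ acts as $\frac12Q\,\partial_z^2+\frac12(Q'-R)\,\partial_z$, which generates the Riccati diffusion studied there.

Suppose that $Q$ has four distinct complex zeros. None is real, because $Q\ge0$ on $\mathbb R$. Let $y_1,y_2$ be the zeros in the lower half-plane $\mathbb C_-$, and let $y_3=y_2^*$, $y_4=y_1^*$. Set

$$
a_i=\frac{R(y_i)}{Q'(y_i)},\qquad
x=\frac{(y_1-y_2)(y_4-y_3)}{(y_1-y_3)(y_4-y_2)}=\left|\frac{y_2-y_1}{y_2-y_4}\right|^2\in(0,1).\tag{1.6}
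$$

**Theorem 1.** *Suppose that $Q$ has four distinct zeros, and let $Z={}_2F_1(1-a_3,a_1;a_1+a_2;\,\cdot\,)$. Then $Z(x)\ne0$ and*

$$
\boxed{\;\Omega=\frac12\left(D_{\alpha\alpha}(y_1-y_4)(y_3-y_2)\,\frac{xZ'(x)}{Z(x)}+\frac{R(y_1)}{y_1-y_3}-S(y_1)\right).}\tag{1.7}
$$

*Moreover, $\Omega_\varepsilon/\varepsilon\to\Omega$ for every family of laws satisfying (1.2).*

Formula (1.7) is the main result of [7].

### 1.5 Outline of the method

Put $k_z(y)=1/(y-z)$. Given a complex measure $\rho$ on $\mathbb C_-$, write $\langle h\rangle=\int h\,d\rho$. We call $\rho$ an *admissible weight* if

$$
\int\delta(y)^{-3}\,|d\rho|<\infty,\qquad\text{where }\ \delta(y):=\frac{|\mathrm{Im}\,y|}{|y-i|^2},\tag{1.8}
$$

and

$$
\langle Qk_z'+Rk_z\rangle=0\qquad\text{for every real }z.\tag{1.9}
$$

Condition (1.8) is automatic when $\rho$ has compact support in $\mathbb C_-$, as it will in the proof of Theorem 1.

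**Proposition (key formula).** *For every admissible weight,*

$$
\boxed{\;2\,\Omega\,\langle1\rangle=-\langle S\rangle.\;}\tag{1.10}
$$

*If $\langle1\rangle\neq0$, then also $\Omega_\varepsilon/\varepsilon\to\Omega$ under (1.2).*

Two observations govern its use.

*Finding weights.* The function $p=Q^{-1}\exp\int R/Q=Q^{-1/2}\exp\int 2q/Q$ satisfies

$$
(Qh'+Rh)\,p\,dy=d(Qph).\tag{1.11}
$$

So $p\,dy$, taken along a path, obeys (1.9) whenever the boundary terms vanish. It is admissible if, for instance, both ends of the path approach $\mathbb R\cup\{\infty\}$ non-tangentially and $p$ decays there faster than any power. The resulting contour integrals are those that [7] reaches through the Hilbert transform.

*Dividing by $\langle1\rangle$.* In the applications, (1.10) takes the form $\Omega Z(x)=c_0Z(x)+c_1Z'(x)$, with $Z(x)=\langle1\rangle$ and $c_1\ne0$. Here $Z$ is a non-trivial solution of a second-order linear differential equation for which $x$ is an ordinary point. Since $Z$ and $Z'$ cannot both vanish at such a point, we get $Z(x)\neq0$.

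As an example, take *scalar disorder*: $D_{uu}$ is the only non-zero covariance, and $\bar\alpha>0$. Set

$$
\beta=\Big(\frac{\bar\alpha^2D_{uu}}2\Big)^{1/3},\qquad
x=\frac{\bar w^2+\bar\alpha\bar u-\bar\alpha^2}{\beta^2},\qquad
t=\frac{\bar\alpha y-\bar w}{\beta}.
$$

Then $S=2\beta t$ and $p\,dy\propto e^{t^3/3-xt}\,dt$. This weight is admissible on a path in $\mathbb C_-$ going from $t=e^{-11i\pi/12}\infty$ to $t=e^{-i\pi/3}\infty$. After a rotation by $2\pi/3$, its total mass is Airy's integral [15, (9.5.4)], so that $Z(x)\propto\mathrm{Ai}(e^{-2i\pi/3}x)$. The key formula reads $\Omega Z=\beta Z'$, which gives the result of [1,7]:

$$
\boxed{\;\Omega=\beta\,e^{-2i\pi/3}\,\frac{\mathrm{Ai}'(e^{-2i\pi/3}x)}{\mathrm{Ai}(e^{-2i\pi/3}x)}.}\tag{1.12}
$$

Table 1 lists the cases to be treated. When $\deg Q<4$, the missing zeros are counted at infinity.

| Disorder | Zeros of $Q$ | Special function | Formula |
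|---|---|---|---|
| Scalar | one quadruple | Airy | (1.12) |
| Supersymmetric, or fully correlated potential | two double, real or infinite | Bessel $K$ | (3.1) |
| Partly correlated potential | one double, two simple | Whittaker | (3.2) |
| Distance | two double, non-real | Bessel $I$ | (4.5) |
| General | four simple | hypergeometric (elliptic if $q=0$) | (1.7) |

*Table 1. The five patterns of zeros.*

## 2 Derivation of the key formula

### 2.1 Functions with constant drift

**Lemma 1.** *Let $\Phi=c\,(\ln r+i\theta)+\phi(\theta)$, where $c\in\mathbb C$ and $\phi$ is a $\pi$-periodic function of class $C^3$. If $\mathscr L\Phi$ equals a constant $\omega$, then $c\,\Omega=\omega$ and, under (1.2), $c\,\Omega_\varepsilon=\varepsilon\omega+o(\varepsilon)$.*

*Proof.* The derivative $\Phi'(v)$ is $O(1/|v|)$. In the continuum model, the stochastic integral in Itô's formula therefore has a bounded integrand, and

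$$
\mathbb E\,\Phi(\Pi_nv)-\Phi(v)=n\omega.\tag{2.1}
$$

For unit vectors $v$, the left-hand side is $c\,\mathbb E[\ln|\Pi_nv|+i\Theta_n(v)]+O(1)$. Average over the unit circle. The average of $\ln|\Pi_nv|$ is $\ln|\Pi_n|+O(1)$, because $|\Pi_n|\,|\cos(\theta-\theta_0)|\le|\Pi_nv|\le|\Pi_n|$, where $\theta_0$ is the most expanded direction. Dividing by $n$ and letting $n\to\infty$ gives $c\,\Omega=\omega$.

For the discrete product, the increment $\Phi(M(\tau)v)-\Phi(v)$ is a $C^3$ function of $(\tau,\theta)$, periodic in $\theta$. It is $O(1+|\tau|)$, since one step changes $\ln r$ by at most $|w|+|u|$ and $\theta$ by at most $|\alpha|+\pi$. It therefore differs from its quadratic Taylor polynomial in $\tau$ by $O(\min(|\tau|^2,|\tau|^3))$, uniformly in $v$. By (1.2) and (1.3), its expectation is $\varepsilon\omega+o(\varepsilon)$, uniformly in $v$. Summing $n$ increments gives (2.1) with $\varepsilon\omega+o(\varepsilon)$ in place of $\omega$, uniformly in $n$ and $v$, and we conclude as before. ∎

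### 2.2 The logarithm of a linear form

Let $\ell_y(v)=v_1-yv_2$, and define

$$
\Lambda_z:=Qk_z'+Rk_z-S.
$$

**Lemma 2.** *For $y\in\mathbb C_-$ and real $z=v_1/v_2$,*

$$
\boxed{\;2\,\mathscr L\ln\ell_y(v)=\Lambda_z(y).\;}\tag{2.2}
$$

*For every complex $z$, the rational function $\Lambda_z(y)$ is bounded as $y\to\infty$.*

*Proof.* For any matrix $A$ and any complex $z\ne y$, with $v=(z,1)$,

$$
\lambda_A:=\frac{\ell_y(Av)}{\ell_y(v)}=q_A(y)\,k_z(y)-s_A(y),
$$

where

$$
q_A=A_{21}y^2+(A_{22}-A_{11})y-A_{12},\qquad s_A=A_{21}y-A_{11}.
$$

From (1.4) and (1.5) we read off

$$
\mathbb E\,q_X^2=Q,\qquad s_X=\tfrac12q_X',\qquad q_B=q,\qquad 2s_B+\mathbb E\,s_X^2=S.
$$

Since $k_z'=-k_z^2$, it follows that

$$
2\lambda_B-\mathbb E\,\lambda_X^2=-Qk_z^2+\big(2q+\tfrac12Q'\big)k_z-S=\Lambda_z.
$$

For real $z$, the left-hand side is $2\mathscr L\ln\ell_y$ by (1.3). It is bounded as $y\to\infty$ because each $\lambda_A$ is. ∎

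Identity (2.2) is the pointwise counterpart of the equation $QF'+RF=S+2\Omega$ found in [7] for the Hilbert transform $F$ of the invariant density.

### 2.3 Superposition

We now prove the Proposition. Put $\zeta=(y+i)/(y-i)$, so that $1-|\zeta|^2=4\delta(y)$ on $\mathbb C_-$. Up to an additive constant, $\ln\ell_y$ equals

$$
L_y=\ln r+i\theta+\ln\big(1-\zeta e^{-2i\theta}\big).
$$

The last term and its first three derivatives in $\theta$ are $O(\delta^{-3})$, and so is $S$. By (1.8), the function

$$
\Phi:=\langle L_y\rangle
$$

has the form required in Lemma 1, with $c=\langle1\rangle$, and we may differentiate under the integral sign. Equations (2.2) and (1.9) give

$$
2\mathscr L\Phi=\langle\Lambda_z\rangle=-\langle S\rangle
$$

for $v_2\ne0$, and hence everywhere by continuity. Lemma 1 completes the proof. ∎

## 3 Potential disorder

In this section $D_{\alpha\alpha}=0$, and hence $D_{\alpha w}=D_{\alpha u}=0$. We assume that $D:=D_{ww}>0$ and $\bar\alpha>0$. Set

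$$
y_0=-\frac{D_{wu}}{2D},\qquad b=\frac{\sqrt{DD_{uu}-D_{wu}^2}}{2D},\qquad \nu=\frac{\bar w-\bar\alpha y_0}{D},\qquad \xi=y-y_0.
$$

Then

$$
Q=4D(\xi^2+b^2),\qquad q=\bar\alpha\xi^2-2D\nu\xi+q(y_0),\qquad S=2(\bar\alpha\xi-D\nu).
$$

### 3.1 The fully correlated case ($b=0$)

This case includes supersymmetric disorder, where only $w$ is random. Assume $q(y_0)\ne0$; the remaining case is elementary and is covered in Sec. 5. Define $x$ by $x^2=-\bar\alpha q(y_0)/D^2$ and $\arg x\in\{0,\pi/2\}$. The variable $t=-\bar\alpha\xi/(2D)$ ranges over the upper half-plane, and

$$
p\,dy\propto t^{-\nu-1}e^{-t-x^2/(4t)}\,dt,\qquad -\tfrac12S=D(\nu+2t).
$$

This weight is admissible on a path that leaves $t=0$ in the direction $\pi/4+\arg x$ and goes to infinity in the direction $\pi/4$. Its total mass is $2(x/2)^{-\nu}K_\nu(x)$. For $x>0$ this is [15, (10.32.10)], and the identity extends analytically to $0\le\arg x\le\pi/2$. Replacing $\nu$ by $\nu-1$ gives $\langle t\rangle$. The key formula becomes $\Omega K_\nu=D(\nu K_\nu+xK_{\nu-1})=-DxK_\nu'$, that is,

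$$
\boxed{\;\Omega=-D_{ww}\,\frac{xK_\nu'(x)}{K_\nu(x)}.}\tag{3.1}
$$

### 3.2 The partly correlated case ($b>0$)

Set

$$
x=\frac{i\bar\alpha b}{D},\qquad l=\frac{i(\bar\alpha b^2-q(y_0))}{4Db},\qquad m=-\frac\nu2,\qquad \xi=-ib(1+2t).
$$

The half-plane $\mathbb C_-$ becomes $\mathrm{Re}\,t>-\frac12$. The residue of $R/Q$ at $\xi=-ib$ is $a=\frac12+m-l$, and

$$
p\,dy\propto t^{m-l-\frac12}(1+t)^{m+l-\frac12}e^{-x(t+\frac12)}\,dt,\qquad -\tfrac12S=D\big(x(1+2t)-2m\big).
$$

If $\mathrm{Re}\,a>0$, integrate along the ray $\arg t=-\pi/4$. At $t=0$ the weight is integrable and $Qp$ vanishes, so the weight is admissible. Its total mass is [15, (13.4.4), (13.14.3)]

$$
Z(x)=\Gamma(a)\,x^{-m-\frac12}\,W_{l,m}(x).
$$

If $\mathrm{Re}\,a\le0$, use a loop around that ray instead. By analytic continuation in $a$, this replaces $\Gamma(a)$ by $(e^{2i\pi a}-1)\Gamma(a)=2i\pi e^{i\pi a}/\Gamma(1-a)\neq0$. In both cases the key formula reads $\Omega Z=-2D(mZ+xZ')$, that is,

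$$
\boxed{\;\Omega=D_{ww}\left(1-\frac{2xW_{l,m}'(x)}{W_{l,m}(x)}\right).}\tag{3.2}
$$

## 4 The general case

### 4.1 The weight

Assume the hypothesis of Theorem 1. The leading terms of $Q$ and $R$ are $D_{\alpha\alpha}y^4$ and $2D_{\alpha\alpha}y^3$. Hence $R/Q=\sum_i a_i/(y-y_i)$ with $\sum_i a_i=2$. Since $a_3=a_2^*$ and $a_4=a_1^*$, we have $\mathrm{Re}(a_1+a_2)=1$.

The variable

$$
t=\frac{y_2-y_4}{y_2-y_1}\cdot\frac{y-y_1}{y-y_4}
$$

sends $y_1,y_2,y_3,y_4$ to $0,1,1/x,\infty$, and maps $\mathbb C_-$ onto the disc $|t|<x^{-1/2}$. Using $p\propto\prod_i(y-y_i)^{a_i-1}$ and $\sum_i a_i=2$, we find, locally,

$$
p\,dy\propto t^{a_1-1}(1-t)^{a_2-1}(1-xt)^{a_3-1}dt,\qquad
Qp\propto t^{a_1}(1-t)^{a_2}(1-xt)^{a_3}(y-y_4)^2.
$$

Let $h$ be analytic in $\mathbb C_-$, and put $g=(1-xt)^{a_3}(y-y_4)^2h$. Then (1.11) becomes the following identity between analytic functions on the disc:

$$
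(1-xt)^{a_3-1}(Qh'+Rh)=\text{const}\times\Big[t(1-t)\frac{dg}{dt}+\big(a_1-(a_1+a_2)t\big)g\Big].\tag{4.1}
$$

The beta density $t^{a_1-1}(1-t)^{a_2-1}$ need not be integrable on $[0,1]$. As in Carlson's theory of Dirichlet averages [16], we work with its moments instead. Define a linear functional $J$ on the functions analytic in the disc by

$$
J[t^n]=J_n:=\frac{(a_1)_n}{(a_1+a_2)_n},\qquad (a)_n=a(a+1)\cdots(a+n-1).
$$

By the ratio test, $\sum_n J_nt^{-n-1}$ converges for $|t|>1$. Thus $J$ is integration against $(2i\pi)^{-1}\sum_n J_nt^{-n-1}dt$ over any circle $|t|=r_0$ with $1<r_0<x^{-1/2}$. Consequently

$$
\langle h\rangle:=J\big[(1-xt)^{a_3-1}h\big]
$$

is given by a measure with compact support in $\mathbb C_-$.

The functional $J$ annihilates the right-hand side of (4.1). It suffices to check this for $g=t^n$, where it says $(n+a_1)J_n=(n+a_1+a_2)J_{n+1}$. Hence

$$
\langle Qh'+Rh\rangle=0\qquad\text{for every }h\text{ analytic in }\mathbb C_-,\tag{4.2}
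$$

and the weight is admissible. Finally, the binomial series and its derivative in $x$ give

$$
\langle1\rangle=\sum_{n\ge0}\frac{(1-a_3)_n(a_1)_n}{(a_1+a_2)_n}\frac{x^n}{n!}=Z(x),\qquad
(1-a_3)\Big\langle\frac{xt}{1-xt}\Big\rangle=xZ'(x).\tag{4.3}
$$

### 4.2 Calculation of the characteristic exponent

By (4.2) with $h=k_{y_3}$, the key formula may be written

$$
2\Omega\,\langle1\rangle=\langle\Lambda_{y_3}\rangle.
$$

This step corresponds to the choice of a gauge function in [7]. By Lemma 2, $\Lambda_{y_3}$ is bounded at infinity. Since $Q(y_3)=0$, its only possible singularity is a simple pole at $y_3$, with residue $(R-Q')(y_3)$. Its value at $y_1$, where $Q$ also vanishes, then determines it:

$$
\Lambda_{y_3}(y)=\frac{R(y_1)}{y_1-y_3}-S(y_1)+(R-Q')(y_3)\Big(\frac1{y-y_3}-\frac1{y_1-y_3}\Big).\tag{4.4}
$$

The two factors in the last term are

$$
(R-Q')(y_3)=(1-a_3)D_{\alpha\alpha}(y_1-y_3)(y_3-y_2)(y_3-y_4)
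$$

and

$$
\frac1{y-y_3}-\frac1{y_1-y_3}=\frac{y_1-y_4}{(y_1-y_3)(y_3-y_4)}\cdot\frac{xt}{1-xt}.
$$

The latter identity holds because both sides are Möbius functions of $y$ that agree at $y_1$, $y_3$ and $y_4$. Averaging (4.4) by means of (4.3), we obtain

$$
2\Omega\,Z(x)=\Big(\frac{R(y_1)}{y_1-y_3}-S(y_1)\Big)Z(x)+D_{\alpha\alpha}(y_1-y_4)(y_3-y_2)\,xZ'(x).
$$

If $Z(x)$ vanished, so would $Z'(x)$. This is impossible, since $Z(0)=1$ and $x\in(0,1)$ is an ordinary point of the hypergeometric equation. Dividing by $Z(x)$ gives (1.7), and the Proposition gives $\Omega_\varepsilon/\varepsilon\to\Omega$. **Theorem 1 is proved.** ∎

### 4.3 Independent disorder with zero mean

If $\bar\tau=0$ and $(D_{ij})$ is diagonal, then $q=0$. When $Q$ has four distinct zeros, all the $a_i$ are therefore equal to $\frac12$. Hence (1.7) holds with $Z(x)=\frac2\pi\mathbf K(\sqrt x)$, where $\mathbf K$ is the complete elliptic integral of the first kind.

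### 4.4 Distance disorder

The same construction applies when $Q=D_{\alpha\alpha}(1+y^2)^2\not\equiv0$. This means that $D_{\alpha w}=D_{wu}=0$ and $D_{uu}=2D_{\alpha u}=4D_{ww}$, and it includes the case where only $\alpha$ is random. Set

$$
t=\frac{y+i}{y-i},\qquad \nu=\frac{i(2\bar\alpha-\bar u)}{2D_{\alpha\alpha}},\qquad \beta=\frac{2(D_{ww}-\bar w)+i\bar u}{4D_{\alpha\alpha}},\qquad x=2|\beta|.
$$

Then $p\,dy\propto t^{\nu-1}e^{\beta t+\beta^*/t}dt$. With $g=e^{\beta t}(y-i)^2h$, Equation (1.11) becomes

$$
e^{\beta t}(Qh'+Rh)=\text{const}\times\Big[t^2\frac{dg}{dt}+\big((1+\nu)t-\beta^*\big)g\Big].
$$

The functional $J[t^n]=(\beta^*)^n/(1+\nu)_n$ annihilates the right-hand side, and is given by an integral over $|t|=\frac12$. So $\langle h\rangle=J[e^{\beta t}h]$ is an admissible weight satisfying (4.2), with

$$
\langle1\rangle=Z(x):=\sum_{n\ge0}\frac{(x/2)^{2n}}{n!\,(1+\nu)_n}=\Gamma(1+\nu)\Big(\frac x2\Big)^{-\nu}I_\nu(x),\qquad \langle2\beta t\rangle=xZ'(x).
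$$

Formula (4.4), with $y_1=-i$ and $y_3=i$, gives $\frac12\Lambda_i=D_{ww}+D_{\alpha\alpha}(\nu+2\beta t)$. Therefore

$$
\boxed{\;\Omega=D_{ww}+D_{\alpha\alpha}\,\frac{xI_\nu'(x)}{I_\nu(x)}.}\tag{4.5}
$$

At $x=0$ we have $Z=1$, and the quotient is to be read as $\nu$.

In the notation of [7], $\nu=-i\lambda$. The closed formula there is printed with the index $i\lambda$, whereas the small-$x$ expansion that follows it agrees with (4.5). Only the sign of $j$ is affected.

## 5 Classification of the continuum models

Call the model *irreducible* if $B$ and the possible values of $X$ have no common real eigenvector.

**Theorem 2.** *Suppose that $(D_{ij})\ne0$ and that the model is irreducible. Then conjugation by a real matrix $T$ with $\det T=\pm1$ turns it into one of the five models of Table 1. Its exponent $\Omega$ is given by the corresponding formula if $\det T=1$, and by the complex conjugate of that formula if $\det T=-1$. Under (1.2), $\Omega_\varepsilon/\varepsilon\to\Omega$.*

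*Proof.* In (1.4), $X$ is an arbitrary centred Gaussian traceless matrix, and $B$ is an arbitrary matrix with $\mathrm{tr}\,B=-\mathbb E\det X$. So $(TBT^{-1},TXT^{-1})$ is again of the form (1.4). Suppose that $\Phi$ satisfies the hypotheses of Lemma 1 for this new pair. Then $\Phi\circ T$, or its complex conjugate when $\det T=-1$, satisfies them for the original pair. It is therefore enough to find $T$.

The polynomials $Q$ and $q$ are the values at $v=(y,1)$ of the forms $\mathbb E\det(v,Xv)^2$ and $\det(v,Bv)$. Conjugation thus moves their zeros by a Möbius transformation. Irreducibility means that these forms have no common zero on $\mathbb R\cup\{\infty\}$, and $(D_{ij})\ne0$ means that $Q\not\equiv0$.

If $Q$ has no zero on $\mathbb R\cup\{\infty\}$, it has either four simple zeros or a conjugate pair of double zeros, which can be moved to $\pm i$. These are the cases (1.7) and (4.5).

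Otherwise, move such a zero to infinity, so that $D_{\alpha\alpha}=0$. Irreducibility gives $\bar\alpha\ne0$, and we may assume $\bar\alpha>0$ after conjugating by $\mathrm{diag}(1,-1)$ if necessary. If $D_{ww}=0$, we are in the case (1.12). If $D_{ww}>0$, we are in the case (3.2) when $b>0$. When $b=0$, irreducibility gives $q(y_0)\ne0$, and we are in the case (3.1). ∎

The continuum models excluded from Theorem 2 are elementary.

- If $(D_{ij})=0$, then $\Pi_s=e^{sB}$ and $\Omega$ is an eigenvalue of $B$.
- A reducible model is conjugate to one with $D_{\alpha\alpha}=\bar\alpha=0$. Then $\Pi_n$ is upper triangular, so $\Theta_n$ is bounded. By the law of large numbers, the diagonal entries are $e^{\pm n\bar w+o(n)}$, and the corner entry is a sum of $n$ terms of size at most $e^{n|\bar w|+o(n)}$. Hence $\Omega=|\bar w|$, as in [7].

For these two classes we make no assertion about the limit of $\Omega_\varepsilon/\varepsilon$.

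## 6 Summary

The drift of $\ln(v_1-yv_2)$ depends on $v$ only through the expression $Qk_z'+Rk_z$, which becomes a total derivative in $y$ when multiplied by $p$. Integration over $y$ therefore produces a function with constant drift, and that constant gives the characteristic exponent. For four distinct zeros, the moments of the weight sum to Gauss's series, and this proves the formula of Comtet, Luck, Texier and Tourigny. The other patterns of zeros change only the weight.
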